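# A Sharp Threshold for Finding Short Resolution Proofs in Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

One recursive procedure both learns size $s$ DNF formulae properly and refutes formulae that have Resolution refutations of size $s$. On $n$ variables, its running time and its output size are $n^{O(\sqrt{n\log s})}$. We ask whether more time buys a smaller output. For DNF formulae, decision trees and DPLL it does: time $2^{O(n)}$ suffices for a nearly optimal output. For Resolution we prove the following.

- For constants $0<\alpha<\beta<1$, distinguishing Resolution size at most $2^{n^\alpha}$ from size greater than $2^{n^\beta}$ is $\mathsf{NEXP}$-complete if $\beta<(1+\alpha)/2$, and $\mathsf{EXP}$-complete if $\beta>(1+\alpha)/2$. Thus, unless $\mathsf{EXP}=\mathsf{NEXP}$, no exponential-time algorithm improves the exponent $\sqrt{n\log s}$ by a polynomial factor.
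- Unless $\mathsf{NP}\subseteq\mathsf{DTIME}(2^{N^\lambda})$ for every $\lambda>0$, time $2^{n^{O(1)}}$ does not suffice to improve this exponent even by a factor of $\log^3 n$. This holds already for quasi-polynomial $s$.

The proofs use a game in which a player who cheats in a hash tree is forced through exponentially many memory states, and a translation from the number of memory states to Resolution size. They do not use the PCP theorem.

## 1 Introduction

Proper learning and proof search both ask for a small object of a prescribed form. Alekhnovich, Braverman, Feldman, Klivans and Pitassi [ABF+08] developed this analogy, pairing decision trees with DPLL refutations and DNF formulae with Resolution refutations. Their procedure **Search** handles all four problems. If an object of size $s$ exists, it returns one of size $n^{O(\log s)}$ for the first pair and $n^{O(\sqrt{n\log s})}$ for the second.

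**Search** spends about as long finding its output as writing it down. Suppose we allow it far more time, enough to inspect every assignment and every clause. Three of the four problems then become easy to solve almost optimally. Deciding satisfiability becomes easy too. This suggests a question about the fourth problem:

*Given exponential time, can one find substantially shorter Resolution refutations than **Search** does?*

We show that one cannot, unless $\mathsf{EXP}=\mathsf{NEXP}$. The expression $\sqrt{n\log s}$, which comes from balancing two parts of one algorithm, is the boundary between $\mathsf{EXP}$-completeness and $\mathsf{NEXP}$-completeness.

### 1.1 Previous Work

The upper bound for Resolution comes from Clegg, Edmonds and Impagliazzo [CEI96], Beame and Pitassi [BP96], and Ben-Sasson and Wigderson [BW01]. Bonet and Galesi [BG01] showed that the underlying relation between size and width is essentially tight. Their result limits algorithms that look for narrow proofs, but not algorithms in general.

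Iwama [Iwa97] proved that finding a shortest refutation is $\mathsf{NP}$-hard, and Alekhnovich et al. [ABMP01] proved hardness of approximation. Alekhnovich and Razborov [AR08] ruled out automatizability under an assumption from parameterized complexity.

The closest result to ours is due to Atserias and Müller [AM20]; see also [RGN+21]. They show that, for formulae of length $r$, it is $\mathsf{NP}$-hard to distinguish polynomial Resolution size from size $2^{r^{1/2-\epsilon}}$. Cavalar et al. [CRGS26] recently carried that method back to learning. However, the formula built in [AM20] has more variables than the SAT instance it encodes, so its gap can be decided in time $2^{O(n)}$. Our question requires hiding a witness that is much longer than $n$, and hence much longer than any clause.

Berkholz [Ber12] showed that computing Resolution width is $\mathsf{EXP}$-complete. Razborov [Raz16] studied trade-offs in which restricting one parameter of a proof pushes another above its worst-case bound. Our results are an algorithmic counterpart: some refutation can always be found in time $2^{O(n)}$, but asking for a short one costs much more.

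### 1.2 Our Results

Throughout, $F$ is an unsatisfiable CNF formula with $n$ variables and length $|F|$, and $s(F)$ is the size of its smallest Resolution refutation.

#### 1.2.1 Upper Bounds

We first record what exponential time is known to achieve. Neither statement is new.

**Theorem 1** ([CEI96, BP96, BW01]) *A refutation of $F$ of size $n^{O(\sqrt{n\log s(F)})}$ can be found in time $2^{O(n)}|F|^{O(1)}$.*

**Proposition 2** (folklore) *In time $2^{O(n)}$ times a polynomial in the input length, one can find a smallest DPLL refutation, a smallest decision tree consistent with a sample, and a consistent DNF formula with at most $O(n)$ times the minimum number of terms.*

#### 1.2.2 The Threshold for Resolution

For rational constants $0<\alpha<\beta<1$, let $\mathrm{Gap}(\alpha,\beta)$ be the promise problem of accepting $F$ when $s(F)\le 2^{n^\alpha}$ and rejecting $F$ when $s(F)>2^{n^\beta}$.

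**Theorem 3** *$\mathrm{Gap}(\alpha,\beta)$ is $\mathsf{NEXP}$-complete if $\beta<(1+\alpha)/2$, and $\mathsf{EXP}$-complete if $\beta>(1+\alpha)/2$. Hardness holds under polynomial-time many-one reductions, for formulae with $n^{O(1)}$ clauses of width $O(\log n)$.*

**Corollary 4** *Assume $\mathsf{EXP}\ne\mathsf{NEXP}$ and let $\alpha<\beta<(1+\alpha)/2$. No algorithm running in time $2^{|F|^{O(1)}}$ outputs a refutation of size at most $2^{n^\beta}$ whenever $s(F)\le 2^{n^\alpha}$. In particular, no such algorithm always outputs a refutation of size polynomial, or even quasi-polynomial, in $s(F)$.*

#### 1.2.3 Hardness for Shorter Refutations

The same reduction applies down to quasi-polynomial size. It determines the best achievable exponent up to a factor of $O(\log^4 n)$.

**Theorem 5** *Let $k(n)$ be computable in time $n^{O(1)}$, with $\log^4 n\le k(n)\le n/\log^6 n$ for large $n$. Suppose that an algorithm running in time $2^{n^{O(1)}}|F|^{O(1)}$ distinguishes*
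$$s(F)\le 2^{k(n)}\qquad\text{from}\qquad s(F)>2^{\sqrt{n\,k(n)}/\log^3 n}.$$
*Then $\mathsf{NP}\subseteq\mathsf{DTIME}(2^{N^\lambda})$ for every $\lambda>0$.*

### 1.3 Our Approach

The reduction passes through games between a Prover and an Adversary who share a small memory. The *cost* of a game is the number of different memory contents that the Prover needs in order to win.

#### 1.3.1 Hash Trees Against a Prover with Few States

The Prover claims that a huge 3-CNF formula is satisfiable. As in the protocols of Merkle [Mer89] and Kilian [Kil92], he announces the root of a hash tree over his assignment and opens the leaves that he is asked about.

The difficulty is the choice of hash keys. If the Adversary may choose among many keys, even an honest Prover sees many memory contents. If there are few keys, a cheating Prover can afford a collision for each one.

We therefore let the Adversary build new keys from the Prover's own messages, using an expander. Honest messages come from one assignment and generate few keys. A cheating Prover must use colliding messages, and these reveal almost all the information in the current key. The expander adds a little more information at each step, so the keys eventually leave any small set.

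#### 1.3.2 From Memory States to Clauses

We then write a formula saying that $R$ linked cells describe a way for the Adversary to avoid losing. A refutation can follow the Prover's strategy while remembering the $h$ cells that hold the current memory.

Conversely, we pause the game before each move and then check the parity of the memory. If no clause records the whole memory during a pause, an unrecorded bit can be flipped, and the Prover loses. So every refutation of size less than $2^{R/100}$ lists the memory contents of a winning strategy.

The resulting gap is about $2^h$ against $2^R$, on about $R^2/h$ variables. This is the curve $\sqrt{n\log s}$.

## 2 Preliminaries

Logarithms are base 2. A promise problem belongs to a class if some language in the class separates its yes-instances from its no-instances.

### 2.1 Resolution

A refutation of $F$ is a sequence of clauses ending with the empty clause, in which each clause is an axiom (a clause of $F$), a resolvent of two earlier clauses, or a weakening of an earlier clause. Its size is the number of clauses. Allowing weakening does not change $s(F)$. Neither does adding unit clauses on fresh variables, so we may pad formulae to increase $n$.

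We use the following standard observation. Let $\tau$ be a consistent term. Suppose that a decision tree on the remaining variables has $\Lambda$ leaves, and that at each leaf, $\tau$ and the answers together falsify an axiom or a clause already derived. Then $\neg\tau$ can be derived with $O(\Lambda)$ further clauses, by weakening at the leaves and resolving at the inner nodes.

### 2.2 Games with Memory

**Definition 6** *A* game *$G$ with $L$ memory bits has a finite set $Q$ of* lines, *including a start line $q_0$. Each line is accepting, rejecting, owned by the Prover, or owned by the Adversary. Each line $q$ has an address $p(q)\in[L]$ and a flag $f(q)\in\{0,1\}$, and there is a transition table $\delta$.*

*A* position *is a pair $(q,x)\in Q\times\{0,1\}^L$, and play starts at $(q_0,0^L)$. The owner of $q$ chooses a move $b\in\{0,1\}$. Play passes to the line $q'=\delta(q,x_{p(q)},b)$, and bit $p(q')$ of $x$ is flipped if $f(q')=1$. Accepting and rejecting lines are* terminal *and end the play. The Prover wins if an accepting line is reached.*

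**Definition 7** *A set $S\subseteq\{0,1\}^L$ is* sufficient *if the Prover has a winning strategy under which the memory always lies in $S$. We write $\mathrm{cost}(G)$ for the least size of a sufficient set, or $\infty$ if there is none.*

An alternating Turing machine with work space $O(L)$ and a fixed read-only input is such a game, with $O(L)$ memory bits and polynomially many lines. The lines hold the state and the head positions. Deterministic steps are Adversary lines that ignore the move. We therefore describe games as protocols in which the players write strings bit by bit.

## 3 Upper Bounds in Exponential Time

We include the short classical arguments for completeness.

**Proof:** (of Theorem 1) Fix $b\in[n]$. Call a restriction $\rho$ *easy* if $F|_\rho$ has a refutation whose clauses all have at most $b$ literals. Dynamic programming over the $3^n$ restrictions finds a smallest decision tree whose leaves are all easy. If it has $\Lambda$ leaves, we obtain a refutation of size $O(\Lambda(2n+1)^b)$. We try every $b$ and output the best result.

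Suppose that a restricted formula with $n'$ free variables has a refutation with fewer than $(1-b/2n)^{-r}$ clauses wider than $b$. We claim that $(n'+1)^r$ leaves suffice. This is clear if there are no wide clauses. Otherwise, some literal occurs in at least a $b/2n$ fraction of them. Branch on it. Setting it to true reduces $r$ by one, so by induction we need at most $(n')^{r-1}+(n')^r\le(n'+1)^r$ leaves.

The theorem follows by taking $b=\Theta(\sqrt{n\log s(F)})$ and $r=O((n/b)\log s(F))$. □

**Proof:** (of Proposition 2) Smallest decision trees and DPLL refutations are found by dynamic programming over restrictions. For DNF, list the terms that accept no negative example. Then apply greedy set cover to the at most $2^n$ distinct positive examples. □

## 4 Hardness of Approximating the Cost of a Game

A *$d$-bit instance* $\psi$ is a 3-CNF formula whose variables and clauses are indexed by $\{0,1\}^d$. Repeated clauses and unused variables are allowed. The instance is given either explicitly or by a circuit, of description length at most $d$, that maps an index to its clause. We write $|\psi|$ for the length of the given description.

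In either case $|\psi|\le 2^{O(d)}$, and a clause can be computed in space $O(d)$ and time $2^{O(d)}$. Satisfiability of instances given by circuits is $\mathsf{NEXP}$-complete [PY86; Pap94, Chapter 20]. The bound on the description length is met by padding the indices with ignored bits.

**Theorem 8** *Given a $d$-bit instance $\psi$ and an integer $\ell\ge\max(d,2)$, one can construct in time $\mathrm{poly}(|\psi|,\ell)$ a game $G$ with $O(d\ell\log^2\ell)$ memory bits such that:*

- *if $\psi$ is satisfiable, then $\mathrm{cost}(G)\le 2^{O(d^2\log\ell)}$;*
- *if $\psi$ is unsatisfiable, then $\mathrm{cost}(G)>2^\ell$.*

### 4.1 Keys and Collisions

We need the expanders of Guruswami, Umans and Vadhan, with their powering parameter set to 2.

**Theorem 9** ([GUV09, Theorem 3.3]) *Let $E$ be an irreducible polynomial of degree $a$ over $\mathbb F_D$, and identify $\mathbb F_D^a$ with the polynomials of degree less than $a$. Define $\Gamma:\mathbb F_D^a\times\mathbb F_D\to\mathbb F_D^{m+1}$ by*
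$$\Gamma(B,e)=\big(e,\ B(e),\ (B^2\bmod E)(e),\ \dots,\ (B^{2^{m-1}}\bmod E)(e)\big).$$
*Then every $W\subseteq\mathbb F_D^a$ with $|W|\le2^m$ satisfies $|\Gamma(W\times\mathbb F_D)|\ge(D-(a-1)m)\,|W|$.*

Set $m=2\ell$, $t=\lceil\log m\rceil+1$ and $a=2t(m+1)$. Let $D$ be the least power of two that is at least $2am$. The expansion factor is then at least $D/2\ge4t$.

Identify $K=\mathbb F_D^{m+1}$ with the field of that size, and let $\Sigma=K^2$. Thus $\Gamma$ maps $\Sigma^t\times\mathbb F_D$ to $K$. The required irreducible polynomials can be found deterministically in time $\mathrm{poly}(\ell)$ [Sho90]. Given them, $\Gamma$ is computable in polynomial time and linear space.

For a *key* $z\in K$ and a pair $\sigma=(\sigma[0],\sigma[1])\in\Sigma$, let
$$H_z(\sigma)=\sigma[0]+z\,\sigma[1].$$
Two distinct pairs *collide under $z$* if $H_z$ gives them the same value. Any two distinct pairs collide under at most one key.

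For $W\subseteq\Sigma^k$ and a sequence $B$ of at most $k$ pairs, let $W_B$ be the set of sequences that complete $B$ to a member of $W$.

**Definition 10** *A key $z$* forces *$W\subseteq\Sigma^0$ if $W$ contains the empty sequence. For $k\ge1$, it forces $W\subseteq\Sigma^k$ if there are distinct pairs $\sigma,\sigma'$ that collide under $z$ such that $z$ forces both $W_\sigma$ and $W_{\sigma'}$.*

In other words, suppose that one player offers $k$ collisions in turn, and the other keeps one pair from each. The key forces $W$ if the first player can guarantee that the sequence kept lies in $W$. No key forces the empty set.

**Lemma 11** *For $k\ge1$, at most $k|W|^{1+2^{1-k}}$ keys force a given set $W\subseteq\Sigma^k$.*

**Proof:** Let $w=|W|\ge1$. For $k=1$, the key is determined by two members of $W$, which gives the bound $w^2$.

For $k\ge2$, call $\sigma$ *heavy* if $|W_\sigma|\ge\sqrt w$, and *light* otherwise. There are at most $\sqrt w$ heavy pairs, so at most $w$ keys make two heavy pairs collide. Every other key that forces $W$ forces $W_\sigma$ for some light $\sigma$. By induction, the number of those keys is at most
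$$\sum_{\sigma\text{ light}}(k-1)|W_\sigma|^{1+2^{2-k}}\le(k-1)\,w\,(\sqrt w)^{2^{2-k}}=(k-1)\,w^{1+2^{1-k}}.\qquad\square$$

For $T\subseteq K$, define
$$W(T)=\{B\in\Sigma^t:\Gamma(B,e)\in T\text{ for all }e\in\mathbb F_D\},\qquad T^*=\{z\in K: z\text{ forces }W(T)\}.$$

**Lemma 12** *If $|T|<2^m$, then $|T^*|\le|T|/2$.*

**Proof:** By Theorem 9, $W(T)$ has no subset of size $2^m$. So the theorem applies to $W(T)$ itself, and $|W(T)|\le|T|/4t$. Since $2^{t-1}\ge m$, we also have $|W(T)|^{2^{1-t}}\le2$. Lemma 11 now gives $|T^*|\le2t|W(T)|\le|T|/2$. □

### 4.2 The Game

For each *level* $i\in[d]$, the memory holds a key $z_i\in K$ and a buffer $B_i$ of fewer than $t$ pairs. To *reset* a level is to set its key to $0$ and empty its buffer. Initially all levels are in this state. The memory also holds a round counter.

There are $(mt)^d$ rounds, each as follows.

1. The Prover writes a root value $y\in K$.
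2. The Adversary writes the index of a clause of $\psi$.
3. The Prover selects a literal of that clause. Let $u\in\{0,1\}^d$ be its variable, and let $b\in\{0,1\}\subseteq K$ be the value that satisfies it. The Prover writes $\sigma_1,\dots,\sigma_d\in\Sigma$. The game rejects unless
$$\sigma_1[u_1]=b,\qquad \sigma_{i+1}[u_{i+1}]=H_{z_i}(\sigma_i)\ \ (1\le i<d),\qquad H_{z_d}(\sigma_d)=y.\tag{1}$$
4. The Adversary writes a level $i$ and a seed $e\in\mathbb F_D$. The pair $\sigma_i$ is appended to $B_i$. If $B_i$ now has $t$ entries, then $z_i$ becomes $\Gamma(B_i,e)$ and $B_i$ is emptied. In either case, levels $i+1,\dots,d$ are reset.
5. The counter is advanced. Everything except the keys, buffers and counter is erased.

After the last round the game accepts. A choice that is out of range is read as the first legal choice.

An element of $K$ takes $O(\ell\log\ell)$ bits, so the game uses $O(d\ell\log^2\ell)$ memory bits. It has $\mathrm{poly}(|\psi|,\ell)$ lines, and each round takes $2^{O(d)}\mathrm{poly}(\ell)$ steps. Theorem 8 follows from the next two lemmas.

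### 4.3 The Case of a Satisfiable Formula

**Lemma 13** *If $\psi$ is satisfiable, then $\mathrm{cost}(G)\le2^{O(d^2\log\ell)}$.*

**Proof:** Let $v_0:\{0,1\}^d\to\{0,1\}$ satisfy $\psi$. Given the current keys, define for $i\in[d]$ and $u'\in\{0,1\}^{d-i}$
$$P_i(u')=\big(v_{i-1}(0u'),\,v_{i-1}(1u')\big),\qquad v_i(u')=H_{z_i}(P_i(u')).$$
The Prover writes the single value of $v_d$, selects the first true literal of the clause, and writes $\sigma_i=P_i(u_{i+1}\cdots u_d)$. This always satisfies (1), so he wins.

The function $P_i$ depends only on $z_1,\dots,z_{i-1}$, and level $i$ is reset whenever one of these keys changes. Hence, between rounds, every entry of $B_i$ is a value of the current $P_i$. For the same reason, $z_i$ is either $0$ or the image under $\Gamma$ of $t$ such values and a seed.

So, once the lower levels are fixed, level $i$ has at most $(1+D2^{dt})\cdot t2^{dt}=2^{O(d\log\ell)}$ possible contents. Multiplying over the levels and the values of the counter gives $2^{O(d^2\log\ell)}$ memory contents between rounds.

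Within a round, the memory is determined by its contents at the start of the round, the Adversary's $O(d+\log\ell)$ bits, and the number of steps taken. This contributes a further factor of $2^{O(d+\log\ell)}$. □

### 4.4 The Case of an Unsatisfiable Formula

**Lemma 14** *If $\psi$ is unsatisfiable, then $\mathrm{cost}(G)>2^\ell$.*

**Proof:** Suppose that some winning strategy keeps the memory in a set $S$ with $|S|\le2^\ell$. Let $T_0$ consist of all values held in key registers by members of $S$. Then $|T_0|\le d2^\ell<2^m$. Put $T_{r+1}=T_r^*$. By Lemma 12, $T_m$ is empty.

We describe a play against this strategy. The Adversary keeps a number $r_i\in[m]$ for each level, and maintains between rounds that
$$z_i\text{ does not force }W(T_{r_i-1})_{B_i}.\tag{2}$$
Initially, and whenever level $i$ is reset, she sets $r_i=m$. Then (2) holds because $T_{m-1}^*$ is empty.

Consider a round after the Prover has written $y$. His strategy prescribes a response to every clause. Since the strategy is winning, all these responses satisfy (1). Since $\psi$ is unsatisfiable, two of them select opposite literals of one variable $u$. Let their pairs be $\sigma_1,\dots,\sigma_d$ and $\sigma'_1,\dots,\sigma'_d$.

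We have $\sigma_1\ne\sigma'_1$. Let $i$ be the largest index with $\sigma_i\ne\sigma'_i$. By (1), these two pairs collide under $z_i$. By (2) and Definition 10, at least one of them can be appended to $B_i$ with (2) remaining true. The Adversary chooses the corresponding clause, and then chooses level $i$.

Suppose that the buffer becomes full. Then (2) says that $B_i\notin W(T_{r_i-1})$. So the Adversary can choose a seed for which the new key $z$ lies outside $T_{r_i-1}$. This key is stored in the memory, so $z\in T_0$, and therefore $r_i\ge2$. Now $z\notin T_{r_i-2}^*$, which means that $z$ does not force $W(T_{r_i-2})$. She decreases $r_i$ by one, and (2) holds with the empty buffer.

Between rounds, each of the numbers $tr_i-|B_i|$ lies in $[mt]$. In every round this number drops by one at the chosen level and is unchanged at the lower levels. The vector of these $d$ numbers therefore decreases lexicographically in each of the $(mt)^d$ rounds. This is impossible, since it takes only $(mt)^d$ values. □

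## 5 From Games to Resolution

**Theorem 15** *There is a constant $R_0$ with the following property. Let $G$ be a game with line set $Q$ and $L$ memory bits. Let $1\le h\le R$ with $R\ge R_0$, and put $X=|Q|LR$. In time $X^{O(1)}$ one can construct an unsatisfiable CNF formula $F$, with $O(R(L/h+\log X))$ variables and width $O(\log X)$, such that*
$$\min\Big\{2^{R/100},\ \frac{\mathrm{cost}(G)}{(h+1)^R}\Big\}\ \le\ s(F)\ \le\ \mathrm{cost}(G)\,R^h\,X^{O(1)}.$$

### 5.1 Sweeping Games

Pad the memory and divide it into $h$ words $x^1,\dots,x^h$ of $\omega=\lceil L/h\rceil$ bits each. We first convert $G$ into a game $G'$ that sweeps back and forth over these words.

Let $g$ be the function of period $2h$ whose values at $1,\dots,2h$ are $1,2,\dots,h,h,\dots,2,1$. For all integers $k$ and $j$,
$$g(kh+1+j)=g(kh-j).\tag{3}$$
Each line $q$ of $G'$ has a *phase* $\phi(q)$ modulo $2h$. The start line has phase $0$, and each step increases the phase by one. A line of phase $\phi$ *scans* the word $g(\phi)$, meaning that its address lies in that word. We regard the address as an element of $[\omega]$. The *offset* of the line is $\phi\bmod h\in\{0,\dots,h-1\}$.

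Put $J=4hR$. For each line $q$ of $G$ and each bit $\pi$, the game $G'$ has a stage with three parts.

1. *Wait.* Pass through lines $\mathrm{wait}(q,\pi,0),\dots,\mathrm{wait}(q,\pi,J)$, starting at phase $0$. These lines ignore the memory and do not change it.
2. *Check.* Read the whole memory without changing it, and reject if its parity is not $\pi$.
3. *Move.* If $q$ is terminal, end as $q$ does. Otherwise sweep to the address of $q$ and let the owner of $q$ move, which determines the next line $q'$ of $G$. Sweep to the address of $q'$ and flip that bit if $f(q')=1$. Continue to phase $0$, entering $\mathrm{wait}(q',\pi\oplus f(q'),0)$.

The start line is $\mathrm{wait}(q_0,0,0)$. Apart from the moves of $G$, all steps are Adversary lines that ignore the move. There are $X^{O(1)}$ lines.

A position $(\mathrm{wait}(q,\pi,k),x)$ is *spoiled* if the parity of $x$ is not $\pi$. It is a *checkpoint* if it is not spoiled and $k=J$. The following facts are immediate from the construction.

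**(a)** Plays of $G'$ from the start correspond to plays of $G$, with the same memory contents. Each position in the play of $G$ gives a checkpoint with the same memory.

**(b)** From a spoiled position, play is forced, meets no checkpoint, and ends in rejection.

### 5.2 The Formula

There are $R$ *cells*. Cell $i$ has an *enable bit* $E_i$, a *word* $w_i\in\{0,1\}^\omega$, and a *header*. The header consists of the following fields, written in binary:

- a line $\mathrm{line}_i$ of $G'$ and a bit $\mathrm{move}_i$;
- two pointers $\mathrm{next}_i^0,\mathrm{next}_i^1\in[R]$;
- two pointers $\mathrm{par}_i,\mathrm{src}_i\in\{0,\dots,R\}$, where $0$ is a null value and $\mathrm{par}_0=0$ by convention.

A cell describes one step of a play and stores only the word scanned at that step. The pointer $\mathrm{par}$ leads to the previous step. The pointer $\mathrm{src}$ leads to the latest copy of the word that will be scanned next.

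The constraints are as follows.

**(F1)** $E_1=1$, $\mathrm{line}_1$ is the start line, $w_1=0^\omega$, and $\mathrm{par}_1=\mathrm{src}_1=1$.

**(F2)** If $E_i=1$, then the fields of cell $i$ are in range and $\mathrm{line}_i$ is not accepting.

For the remaining constraints, suppose that $E_i=1$, the fields of cell $i$ are in range, and $q=\mathrm{line}_i$ is not terminal. Let $b$ be either move if the Prover owns $q$, and let $b=\mathrm{move}_i$ if the Adversary owns it. Put $i'=\mathrm{next}_i^b$, $k=\mathrm{src}_i$ and $q'=\delta(q,w_i[p(q)],b)$.

**(F3)** $E_{i'}=1$, $\mathrm{line}_{i'}=q'$ and $\mathrm{par}_{i'}=i$. Also, $\mathrm{src}_{i'}=i'$ if $q'$ has offset $0$, and $\mathrm{src}_{i'}=\mathrm{par}_k$ otherwise.

**(F4)** If $k\ne0$, then $w_{i'}[p]=w_k[p]$ for each $p\ne p(q')$, and $w_{i'}[p(q')]=w_k[p(q')]\oplus f(q')$.

We write (F1) as unit clauses. Each other constraint, for fixed $i$, $b$ and $p$, is checked by a decision tree of depth $O(\log X)$. The tree reads $E_i$, then the header of cell $i$, and then the other fields and bits named in the constraint. For each rejecting path, $F$ contains the clause that excludes it.

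This gives the stated width, number of variables and construction time. The formula is unsatisfiable, because by (F1)–(F3) the first wait requires $J+1>R$ cells with distinct lines.

### 5.3 The Case of Small Cost

**Lemma 16** *$s(F)\le\mathrm{cost}(G)\,R^h\,X^{O(1)}$.*

**Proof:** Let $S$ be sufficient for $G$. Let $\mathcal P$ be the set of positions of $G'$ from which the Prover can win while keeping the memory in $S$. By (a), $\mathcal P$ contains the start, and $|\mathcal P|\le|S|X^{O(1)}$. The *rank* of a position in $\mathcal P$ is the least number of steps in which he can guarantee such a win.

Let $(q,x)\in\mathcal P$ have phase $\phi$ and offset $j$. A *layout* is a tuple $(a_1,\dots,a_j;\,c_1,\dots,c_{h-j})\in[R]^h$, with repetitions allowed. Its *current cell* is $i=a_1$ if $j\ge1$, and $i=c_1$ if $j=0$. With the position and the layout we associate the term $\tau$ asserting that:

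- $E_i=1$, $\mathrm{line}_i=q$ and $\mathrm{src}_i=c_1$;
- $\mathrm{par}_{a_r}=a_{r+1}$ for $r<j$, and $\mathrm{par}_{c_r}=c_{r+1}$ for $r<h-j$;
- $w_{a_r}=x^{g(\phi+1-r)}$ for $r\le j$, and $w_{c_r}=x^{g(\phi+r)}$ for $r\le h-j$.

The last item lists each word of $x$ exactly once. It implies $w_i=x^{g(\phi)}$, using (3) when $j=0$.

We derive $\neg\tau$ for every consistent term of this form, by induction on the rank. Starting from $\tau$, query the rest of the header of $i$. If $q$ is accepting or a field is out of range, (F2) is violated.

Otherwise, let $b=\mathrm{move}_i$ at an Adversary line, and let $b$ be a rank-decreasing move at a Prover line. The successor position lies in $\mathcal P$ and has smaller rank. Put $i'=\mathrm{next}_i^b$. Query $E_{i'}$ and the headers of $i'$ and $c_1$. Then query the bits of $w_{i'}$ one at a time. Skip variables that are already known, and stop as soon as an axiom is falsified. A wrong bit of $w_{i'}$ violates (F4) at once, so this tree has $X^{O(1)}$ leaves.

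At each remaining leaf, (F3) and (F4) hold for this step. The known values then include the term of the successor position with the layout
$$(i',a_1,\dots,a_j;\ c_2,\dots,c_{h-j})\ \text{ if }j<h-1,\qquad(\ ;\ i',a_1,\dots,a_{h-1})\ \text{ if }j=h-1.$$
In the second case, the words are in the required order by (3). The negation of this term has already been derived, so $\neg\tau$ follows with $X^{O(1)}$ more clauses.

There are at most $|\mathcal P|R^h$ terms. Finally, every literal in the term of the start position with layout $(\ ;1,\dots,1)$ is a unit clause of (F1). Resolving with these gives the empty clause. □

### 5.4 The Case of Large Cost

Let $\Pi$ be a refutation of $F$ of size $s<2^{R/100}$. We show that $\mathrm{cost}(G)\le s(h+1)^R$, which completes the proof of Theorem 15.

A clause *mentions* a cell if it contains a variable from the header or the word of that cell. We first eliminate clauses that mention many cells, by the restriction method of [DR03, AM20].

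Set $E_1=1$. Independently for every other cell, with probability $1/2$ set $E_i=1$, and otherwise set $E_i=0$ and assign its header and word uniformly at random. A clause that mentions at least $R/30$ cells other than cell 1 fails to be satisfied with probability at most $(3/4)^{R/30}<2^{-R/75}$. By the union bound and the Chernoff bound, for $R\ge R_0$ we can fix an outcome $\rho$ such that:

- at least $R/3$ cells are enabled;
- every clause of $\Pi$ not satisfied by $\rho$ mentions at most $R/30+1$ cells.

Next we read a set of memory contents off $\Pi$. For a non-tautological clause $C$, let $\bar C$ be the minimal assignment that falsifies it. Let $\gamma:[R]\to\{0,\dots,h\}$ be any map. We say that $(C,\gamma)$ *spells* $x$ if the following holds for all $r\in[h]$ and $p\in[\omega]$: the assignment $\bar C$ sets at least one of the variables $w_i[p]$ with $\gamma(i)=r$, and every such variable that it sets has the value $x^r[p]$.

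Each pair spells at most one string. Let $S$ be the set of all strings spelled with $C\in\Pi$. Then $|S|\le s(h+1)^R$, so it is enough to prove that $S$ is sufficient for $G$. Assume that it is not.

Call a checkpoint *blocked* if its memory is outside $S$. Call a position of $G'$ *safe* if, from it, the Prover cannot force a win that avoids all blocked checkpoints. In particular, blocked checkpoints are safe. We note the following.

- The start is safe, by (a). Spoiled positions are safe, by (b). Rejecting positions are safe, and accepting positions are not.
- Both successors of a safe Prover position are safe. We call both moves *required*.
- A safe Adversary position that is not blocked has a safe successor. We fix one move leading to such a successor and call it *required*, choosing $0$ if the line ignores the move.

Terminal and blocked positions have no required moves.

We consider finite forests whose nodes are labelled by safe positions. A node has at most one child for each required move, labelled by the corresponding successor, and it has no other children. One root, the *origin*, is labelled by the start. Every other root is labelled by a spoiled or rejecting position.

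The parent of the origin is defined to be the origin. The parent of any other root is a symbol $\bot$, whose parent is again $\bot$. The *source* of a node of offset $j$ is obtained by taking the parent $2j$ times.

**Definition 17** *A* scenario *consists of such a forest, an injective partial map $\nu$ from enabled cells to nodes that sends cell 1 to the origin, and a set $I\subseteq\mathrm{dom}(\nu)$ of* open *cells. We put $\nu(0)=\bot$. For each $i\in I$, the node $\nu(i)$ must not be blocked and must have all its required children. Its children, parent and source must be values of $\nu$.*

*The* assignment *of the scenario extends $\rho$ to the headers and words of the open cells. An open cell $i$ receives the line and the scanned word of $\nu(i)$, and also its required move if it is an Adversary position. Its pointers are the preimages under $\nu$ of the children, parent and source of $\nu(i)$. Unused fields receive fixed values in range.*

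**Lemma 18** *The assignment of a scenario falsifies no axiom.*

**Proof:** We check that each constraint holds whenever all the variables read by its decision tree are assigned. Constraint (F1) holds by the conventions for the origin. Constraint (F2) holds because accepting positions are not safe.

For (F3) and (F4) we may assume that $i$ is open. Let $v=\nu(i)$ have phase $\phi$ and offset $j$. Then $\nu(i')$ is a child $v'$ of $v$, and $\nu(k)$ is the source of $v$. So $i'$ is enabled, and so is $k$ unless $k=0$. Any header or word variable of these cells that is assigned has the value dictated by its node.

The conditions on $E_{i'}$, $\mathrm{line}_{i'}$ and $\mathrm{par}_{i'}$ follow. If $v'$ has offset $0$, it is its own source. Otherwise its source is its $(2j+2)$-th ancestor, which is the parent of the source of $v$. Since $\nu$ is injective, (F3) holds.

For (F4), let $k\ne0$. We must show that the word stored for $\nu(k)$ equals word $g(\phi+1)$ of the memory at $v$.

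Suppose first that $v$ has depth at least $2j$. By (3), its source scans the word $g(\phi-2j)=g(\phi+1)$. No later node on the path to $v$ scans that word, so it is unchanged.

Otherwise, since $k\ne0$, the node $v$ lies below the origin and its source is the origin. Its depth is less than $2j$ and congruent to $j$ modulo $h$, so its depth is $j$. Word $j+1$ has therefore not been scanned and is zero, as is the word of the origin. □

**Lemma 19** *Suppose that $C\in\Pi$ is falsified by the assignment of some scenario, and let $i$ be an enabled cell. Then $C$ is falsified by the assignment of a scenario in which $i$ is open.*

**Proof:** Close every open cell that $C$ does not mention, so that $|I|\le R/30+1$. Restrict $\nu$ to cell 1, the open cells, and the cells of their children, parents and sources. The result is a scenario that falsifies $C$ and uses at most $R/6+6$ cells. For large $R$, at least five enabled cells are unused.

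If $i$ is open, we are done. If $i$ is unused, map it to a new isolated rejecting node. Put $v=\nu(i)$.

Suppose that $v$ is not blocked. Add its missing required children, which are safe. Give unused cells to those of its children, parent and source that have no preimage under $\nu$. Then open $i$. No assigned value changes, so $C$ remains falsified.

It remains to treat a blocked node $v$, with memory $x\notin S$. We modify the scenario so that $v$ is no longer blocked, after which the previous paragraph applies.

By (b), $v$ lies in the tree of the origin. The path to it therefore ends with a complete wait $v_0,\dots,v_J=v$, in which every node has memory $x$. The only child of $v_k$ is $v_{k+1}$, and $v_J$ has no children. Since $J=4hR$ and $|I|<R$, some run $v_a,\dots,v_{a+4h-1}$ with $a+4h\le J$ contains no node of $\nu(I)$.

Define $\gamma$ as follows. If an open cell is mapped into $\{v_{a+1},\dots,v_J\}$, then $\gamma$ gives it the index of the word scanned at its node. All other cells get $0$. Whenever $\gamma(i'')=r\ge1$ and $\bar C$ sets $w_{i''}[p]$, the value is $x^r[p]$, because the scenario falsifies $C$. But $(C,\gamma)$ does not spell $x$. Hence there are $r$ and $p$ such that $C$ contains no variable $w_{i''}[p]$ with $\gamma(i'')=r$.

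Delete the edge from $v_a$ to $v_{a+1}$, and flip the bit $x^r[p]$ in the labels of $v_{a+1},\dots,v_J$. These nodes now form a separate path of spoiled positions, which is a legal tree of the forest.

The only nodes whose children, parent or source have changed lie among $v_a,\dots,v_{a+2h}$, and none of these belongs to an open cell. So we still have a scenario, and no header has changed. The words have changed only in variables absent from $C$. Thus $C$ is still falsified, and $v$ is no longer a checkpoint. □

We can now finish the proof of Theorem 15. The scenario consisting of the origin alone, with no open cells, falsifies the empty clause. Let $C$ be the first clause of $\Pi$ that is falsified by any scenario.

By Lemma 18, $C$ is not an axiom. By minimality, it is not a weakening of an earlier clause. So it is a resolvent. If the resolved variable is not set by $\rho$, it belongs to an enabled cell, which we open using Lemma 19. In either case we have a scenario that falsifies $C$ and assigns the resolved variable. That scenario falsifies one of the two premises, contradicting the choice of $C$. Hence $S$ is sufficient. □

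## 6 Hardness of Approximating Resolution Size

We now combine the two constructions.

**Theorem 20** *Let $\psi$ be a $d$-bit instance, and let $d^2\le h\le R$ with $R\ge R_0$. In time $\mathrm{poly}(|\psi|,R)$ one can construct an unsatisfiable CNF formula $F$, with $O(dR^2\log^3R/h)$ variables and width $O(\log(|\psi|R))$, such that:*

- *if $\psi$ is satisfiable, then $s(F)\le2^{O(h\log R)}$;*
- *if $\psi$ is unsatisfiable, then $s(F)\ge2^{R/100}$.*

**Proof:** Apply Theorem 8 with $\ell=R\lceil\log(h+1)\rceil+R$, and then apply Theorem 15. We have $L=O(dR\log^3R)$ and $X=\mathrm{poly}(|\psi|,R)$, so $\log X=O(d+\log R)$. Since $h\le R$, the number of variables is as stated.

If $\psi$ is satisfiable, then $\log s(F)=O(d^2\log R+h\log R)=O(h\log R)$. Otherwise $\mathrm{cost}(G)/(h+1)^R>2^R$, so $s(F)\ge2^{R/100}$. □

**Proof:** (of Theorem 3) The problem is in $\mathsf{NEXP}$, since one can guess a refutation. Suppose that $\beta>(1+\alpha)/2$. On a yes-instance with $n$ large, Theorem 1 produces a refutation of size at most $2^{n^\beta}$. No-instances have no such refutation, so the problem is in $\mathsf{EXP}$. Bounded values of $n$ are handled by exhaustive search.

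*$\mathsf{NEXP}$-hardness.* Let $\beta<(1+\alpha)/2$. Choose $\eta>0$ with $1/\eta$ an integer, $3\eta\le\alpha$ and $2\beta-\alpha+4\eta<1$. Given a $d$-bit instance presented by a circuit, padded so that $d$ is large, set
$$n=d^{1/\eta},\qquad h=\lceil n^{\alpha-\eta}\rceil,\qquad R=\lceil n^{\beta+\eta}\rceil.$$
Then $d^2\le h\le R$. Theorem 20 gives, in polynomial time, a formula with $O(n^{2\beta-\alpha+4\eta}\log^3n)\le n$ variables. Pad it to exactly $n$ variables.

If the instance is satisfiable, then $\log s(F)=O(n^{\alpha-\eta}\log n)\le n^\alpha$. Otherwise $\log s(F)\ge R/100>n^\beta$.

*$\mathsf{EXP}$-hardness.* Let $0<\alpha<\beta<1$ be arbitrary. Alternating polynomial space equals $\mathsf{EXP}$ [CKS81]. So an instance of any problem in $\mathsf{EXP}$ yields, in polynomial time, a game with $L$ memory bits and $\mathrm{poly}(L)$ lines, where we may take $L$ large. Its cost is at most $2^L$ for a yes-instance and infinite for a no-instance.

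Choose $\eta>0$ with $1/\eta$ an integer, $\eta<\alpha$ and $\beta+2\eta<1$. Put $n=L^{1/\eta}$, and apply Theorem 15 with $h=1$ and $R=\lceil n^{\beta+\eta}\rceil$. The formula has $O(n^{\beta+2\eta})\le n$ variables, and we pad it to $n$. For a yes-instance, $\log s(F)=O(L)\le n^\alpha$. For a no-instance, $\log s(F)\ge R/100>n^\beta$. □

**Proof:** (of Corollary 4) Running such an algorithm and checking its output would decide $\mathrm{Gap}(\alpha,\beta)$ in exponential time. For an algorithm whose output has size at most $2^{(\log s(F))^c}$ with $c\ge1$, take $\beta=1/3$ and $\alpha<1/(3c)$. □

**Proof:** (of Theorem 5) Suppose that the algorithm runs in time $2^{n^c}|F|^c$, and fix a small rational $\eta>0$. Regard an explicit 3-CNF formula of length $N$ as a $d$-bit instance with $d=\lceil\log N\rceil$. Set
$$n=\lceil N^\eta\rceil,\qquad k=k(n),\qquad h=\Big\lceil\frac{k}{\log^{3/2}n}\Big\rceil,\qquad R=\Big\lceil\frac{101\sqrt{nk}}{\log^3n}\Big\rceil.$$
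Since $d=O(\log n)$, the bounds on $k$ give $d^2\le h\le R$ for large $N$.

The formula of Theorem 20 has $O(n/\sqrt{\log n})$ variables, and we pad it to $n$. If the instance is satisfiable, then $\log s(F)=O(k/\sqrt{\log n})\le k$. Otherwise $\log s(F)>\sqrt{nk}/\log^3n$.

So the algorithm decides 3SAT in time $2^{O(N^{c\eta})}$. As $\eta$ is arbitrary, the theorem follows. □

### 6.1 Discussion: Sources and Limits of the Method

The cost of a game is a succinct relative of the shortest Horn refutation problem studied in [ABMP01]. Repeatedly passing to the vertices whose neighbors all lie in a small set, as in Section 4, resembles the expander argument in Muchnik's theorem on conditional descriptions [Muc02]. Lemma 11 is what lets such an argument proceed when only one member of each collision can be kept.

The formula of Section 5 belongs to the same family of pointer formulae as those of [Tha16, AM20]. Scenarios are a form of the Prover–Adversary method [Pud00], and are close to the conditions of [AM20]. Two features are added here. The wait and parity check extract a count of memory contents from a refutation. Spreading the memory over $h$ cells makes the gap tight for every $\alpha$.

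Three cases remain open. We do not classify the boundary $\beta=(1+\alpha)/2$. Theorem 5 reaches quasi-polynomial, but not polynomial, refutation size. Finally, our formulae have logarithmic width, and we do not know whether the same threshold holds for 3-CNF formulae.
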